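# How Large Must a Neural Network Be to Approximate WMMSE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks are widely used as fast substitutes for the WMMSE power control algorithm. Sun et al. proved that $T$ iterations for $K$ users can be approximated to accuracy $\epsilon$ with $O(T^2\log\Lambda+T\log(1/\epsilon))$ layers and $K^2$ times as many units, where $\Lambda\ge K$ bounds the system parameters. We show that $O(K(K+T)(T+\log(\Lambda/\epsilon)))$ units suffice at the same depth, and that $\Omega(K^2(T+\log(1/\epsilon)))$ units are necessary at any depth. The two bounds match when $T=O(K)$ and $\log\Lambda=O(T+\log(1/\epsilon))$.

For a unit power budget, a second network needs only $O(T+\log(1/\epsilon)+\log\log\Lambda)$ layers. For $T\le K^{0.3}$, a single network comes close to both the optimal size and the optimal depth. None of these results requires an assumption on the WMMSE iterates.

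## I. Introduction

Power control in an interference network must be repeated whenever the channel changes, and iterative methods such as WMMSE [2] can be too slow for this. Sun, Chen, Shi, Hong, Fu and Sidiropoulos [1] proposed replacing the algorithm by a deep neural network (DNN) that imitates it. Their main result [1, Theorem 2] bounds the number of layers and units that suffice. Later work studied graph and unfolded architectures [3], [4] and their stability [5]. To our knowledge, the bounds of [1] have not been improved, and no matching lower bound is known.

The proof in [1] builds small networks for multiplication and division, following Liang and Srikant [6], and places them one after another. General results on arithmetic expressions [7], rational functions [8] and real-valued circuits [9] also proceed operation by operation. With piecewise linear units, every operation then pays for the full working precision. Constant-depth threshold circuits for arithmetic [10] avoid this cost in depth, but their size is polynomial, rather than linear, in the precision.

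Two questions remain. Must one iteration finish before the next begins? Must each iteration pay again for all $K^2$ channel coefficients? We answer both in the negative.

**Contributions.** First, we improve both bounds of [1]. Let $\bar P$ be the larger of $1$ and the power budget, and put
$$n_0=T+\log\frac{\bar P}{\epsilon}+\log\log\Lambda,\qquad n_1=T+\log\frac{\Lambda}{\epsilon},\qquad n_2=T\log\Lambda+\log\frac1\epsilon .$$
Then $n_0=O(n_1)$ and $n_1=O(n_2)$. The orders of magnitude compare as follows, for any fixed $\eta>0$.

| | Layers | Units |
|---|---|---|
| [1, Theorem 2] | $Tn_2$ | $TK^2n_2$ |
| Theorem 1(a) | $n_0$ | $TK^2n_0$ |
| Theorem 1(b) | $Tn_2$ | $K(K+T)n_1$ |
| Theorem 1(c), for $T\le K^{0.3}$ | $n_2$ | $K^{2+\eta}n_2$ |

Second, we prove lower bounds on size and depth (Theorem 2). They determine the optimal size up to a constant factor in the regime stated in the abstract. Third, we remove the hypothesis of [1] on the trajectory of the algorithm. Theorem 1(a) also allows interference channels to vanish.

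Several tools are classical. Overlapping successive operations digit by digit is the principle of online arithmetic [11], [12]. Updating by precomputed factors comes from shift-and-add algorithms [13]. Storing many integers in one number is Kronecker substitution [14], and we recover them by bit extraction [15], [6]. Logarithmic coordinates are standard in power control; see, e.g., [16]. The lower bounds count affine pieces, as in [6], [7], [17], on a family of channels that we construct to make WMMSE exponentially sensitive.

**Notation.** We write $\log$ for the base-two logarithm and $\ln$ for the natural one. A *unit* applies $\mathrm{ReLU}(x)=\max\{0,x\}$ or $\mathrm{Binary}(x\ge0)$ to an affine function of the inputs and of units in earlier layers. Outputs are affine functions of the inputs and units. As in the constructions of [1], weights are unrestricted real numbers and connections may skip layers. Implied constants are absolute unless they carry a subscript.

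## II. Preliminaries

### A. System Model

There are $K$ transmitter–receiver pairs. Let $h_{kj}\ge0$ be the magnitude of the channel from transmitter $j$ to receiver $k$, and let $g_{kj}=h_{kj}^2$. User $k$ has noise power $\sigma_k^2$, weight $\alpha_k>0$ and transmit power $p_k=v_k^2\in[0,P]$.

The network receives $(h,v^0)$ with $0\le h_{kj}\le H_{\max}$ and $0\le v_k^0\le\sqrt P$. Within this box, define
$$\mathcal D=\Big\{h_{kj}\ge H_{\min}\ \forall k,j,\quad \sum_j v_j^0\ge V_{\min}\Big\},$$
$$\mathcal D_0=\Big\{h_{kk}\ge H_{\min}\ \text{ and }\ \sum_j h_{jk}v_j^0\ge H_{\min}V_{\min}\ \ \forall k\Big\}.$$
Clearly $\mathcal D\subseteq\mathcal D_0$. The *admissible* inputs of [1] are those in $\mathcal D$ whose iterates also satisfy $\sum_jv_j^t\ge V_{\min}$ for all $t$. We set
$$\Lambda=\max_k\{2,\ K,\ P^{\pm1},\ H_{\max},\ 1/H_{\min},\ 1/V_{\min},\ \sigma_k^{\pm1},\ \alpha_k^{\pm1}\}.$$
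This is the maximum that appears in [1], with the dependence on $\alpha_k$, large $\sigma_k$ and small $P$ made explicit. Throughout, $T\ge1$ and $0<\epsilon\le1/2$.

### B. The WMMSE Algorithm

With $S_k=\sigma_k^2+\sum_jg_{kj}p_j$, one iteration is
$$u_k=\frac{h_{kk}v_k}{S_k},\qquad w_k=\frac1{1-u_kh_{kk}v_k},\qquad v_k^+=\min\Big\{\sqrt P,\ \frac{\alpha_kw_ku_kh_{kk}}{\sum_j\alpha_jw_ju_j^2g_{jk}}\Big\}.$$
Eliminating $u_k$ and $w_k$ gives a form without subtraction:
$$I_k=\sigma_k^2+\sum_{j\ne k}g_{kj}p_j,\qquad S_k=I_k+g_{kk}p_k,\qquad c_k=\frac{\alpha_kg_{kk}p_k}{I_kS_k},$$
$$B_k=\sum_jg_{jk}c_j,\qquad p_k^+=\min\Big\{P,\ \frac{\alpha_k^2g_{kk}^2p_k}{I_k^2B_k^2}\Big\}.\tag{1}$$
We abbreviate $A_k=\alpha_kg_{kk}/I_k$, so that $p_k^+=\min\{P,\,p_k(A_k/B_k)^2\}$.

Arrange the scalar *variables* of the algorithm in $L=5T+2$ levels. Level 1 contains $h$ and $v^0$, and level 2 contains $g$ and $p^0$. For $0\le t<T$, levels $5t+3,\dots,5t+7$ contain $I^t,S^t,c^t,B^t,p^{t+1}$, respectively. Each variable $y$ above level 1 is given by a formula $f_y$ in variables of lower levels.

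## III. The Proposed Approach

### A. Upper Bounds on the Network Size

The analysis has four steps:

- **S1)** Bound all variables along the trajectory.
- **S2)** Measure errors in logarithms, where each level amplifies them by an absolute constant.
- **S3)** Compute all variables by simultaneous searches, each running slightly behind its arguments.
- **S4)** Share the channel matrix among the iterations.

The proofs are in the Appendix.

**Lemma 1.** *On $\mathcal D_0$ the iteration is well defined, all variables are at most $\Lambda^{11}$, and $I_k^t\ge\Lambda^{-2}$. On $\mathcal D$ we also have $B_k^t\ge\Lambda^{-52}$ and $\|p^{t+1}\|_\infty\ge\Lambda^{-37}$ for all $t\ge0$.*

*Moreover, there are $\delta>0$ and $R=O(T^2\log\Lambda+\log(1/\epsilon))$ with the following properties. Replacing every input coordinate $z$ by $\max\{z,\delta\}$ preserves both $\mathcal D$ and $\mathcal D_0$, and changes each $p_k^T$ by at most $\epsilon/2$. After this replacement, every variable satisfies $|\ln y|\le R-1$.*

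For the upper bounds, $y$ will denote the exact value of a variable after this replacement. Given computed values $\hat y>0$, the *target* $y^*$ is $f_y$ evaluated at the computed values of its arguments. At level 1 we put $y^*=y$. Let $\theta=8^{-L}\epsilon/(4\bar P)$.

**Lemma 2.** *Suppose that*
$$|\ln\hat y-\ln y^*|\le\theta\tag{2}$$
*at all levels up to $\ell$. Then $|\ln\hat y-\ln y|\le\epsilon/(4\bar P)$ at these levels, and $|\ln y^*-\ln y|\le1/4$ at level $\ell+1$. If $\ell=L$, then $|\hat p_k^T-p_k^T|\le\epsilon/2$ for all $k$.*

We achieve (2) by a search that tolerates inaccurate comparisons. Let $\rho=2^{-1/3}$ and $\Delta_i=R\rho^i$. Let $m$ be the least integer with $\Delta_m\le\theta$, so that $m=O(n_0)$. A *tracker* starts at $y[0]=1$. In step $i=0,\dots,m-1$ it receives an estimate $E_i$ and sets
$$y[i+1]=y[i]\exp\big(\pm(1-\rho)\Delta_i\big),$$
with the plus sign exactly when $E_i\ge y[i]$. It then stops, and $y[i]=\hat y:=y[m]$ for $i\ge m$.

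**Lemma 3.** *For any estimates, $|\ln y[i]|\le R$ and $|\ln y[i]-\ln\hat y|\le\Delta_i$ for all $i\ge0$. If $|\ln y^*|\le R$ and $|\ln E_i-\ln y^*|\le\Delta_i/2$ for all $i<m$, then (2) holds.*

The expensive estimates are the matrix–vector products in $I$ and $B$. The next lemma computes them while the vector is still being refined.

**Lemma 4.** *Let $q\ge1$ be an integer and let $b\ge3Kq$ be a power of two. Suppose a network holds $W\in[0,1)^{K\times K}$. In round $i=1,\dots,q$ it receives $x^{(i)}$ with $\|x^{(i)}-x\|_\infty\le b^{-i}$, where $x\in[0,1]^K$. Then in round $i$ it can return $y^{(i)}$ with*
$$\|y^{(i)}-Wx\|_\infty\le2b^{1-i},$$
*at either of the following costs.*

*(i) For any integer $1\le r\le K$, a round uses $O(K^2r^{-1}\log b)$ units and $O(r\log b)$ layers. A single preparation of $W$, with $O(K^2q\log b)$ units and $O(q\log b)$ layers, serves any number of vectors $x$.*

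*(ii) For any $\eta>0$, one round for each of up to $K^{0.3}$ vectors uses $O_\eta(K^{2+\eta}\log b)$ units and $O_\eta(\log b)$ layers in total. The vectors may be in different rounds.*

These lemmas give our main upper bound. Here $p^T$ is the output of WMMSE on the original input.

**Theorem 1.** *In each of the following cases there is a network of ReLUs and binary units such that*
$$\max_k|NET(h,v^0)_k-p_k^T|\le\epsilon$$
*for every input in the stated set.*

*(a) On $\mathcal D_0$, with $O(n_0)$ layers and $O(TK^2n_0)$ units.*

*(b) On $\mathcal D$, with $O(Tn_2)$ layers and $O(K(K+T)n_1)$ units.*

*(c) On $\mathcal D$, for $T\le K^{0.3}$ and any $\eta>0$, with $O_\eta(n_2)$ layers and $O_\eta(K^{2+\eta}n_2)$ units.*

*Remark 1.* Fixing $v^0$ gives the same improvements of [1, Corollary 1]. Lemma 1 also explains why the trajectory hypothesis of [1] can be dropped: it follows from the initial condition, with a different constant.

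*Remark 2.* The network in (a) needs no connections that skip layers. The network in (b) uses them, and some of its units carry $O(\min\{K,T\}\,n_1)$ bits. Like [1, Theorem 2], these results count units in exact arithmetic and do not address training.

### B. Lower Bounds on the Network Size

Let $K\ge4$, $P=\sigma_k=\alpha_k=1$ and $v^0=(1,\dots,1)$. For a small absolute constant $\gamma>0$, put
$$M=(K-2)(K-3),\qquad \mathcal Z=\big[\sqrt{\gamma/K},\,2\sqrt{\gamma/K}\big]^M .$$
A point $(z,s)\in\mathcal Z\times[1,2]$ defines a channel as follows:

- $h_{11}=1/\sqrt3$, $h_{21}=1$, $h_{22}=s$, and $h_{jj}=1$ for $j\ge3$.
- The entries $h_{ji}$ with $i,j\ge3$ and $i\ne j$ are the coordinates of $z$.
- All remaining entries equal $\sqrt{\gamma/K}$.

In this family, user 1 keeps full power on a curved hypersurface. On one side of it, any deviation is amplified exponentially in $T$.

**Lemma 5.** *If $\gamma$ is small enough, then $p_k^t=1$ for all $k\ge2$ and all $t$ throughout the family. There is a function $s:\mathcal Z\to[1,2]$ such that $p_1^T=1$ at every point $(z,s(z))$. At the midpoint of $(z,s(z))$ and $(z',s(z'))$,*
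$$\frac1{p_1^T}-1\ \ge\ \frac{\gamma}{2K}\Big(\frac{11}8\Big)^T\|z-z'\|_2^2 .$$

In particular, all these channels are admissible in the sense of [1], with $H_{\min}=\sqrt{\gamma/K}$, $H_{\max}=2$ and $V_{\min}=1$. For these parameters $\Lambda=O(K)$.

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for all $K\ge4$, $T\ge1$ and $\epsilon\le\epsilon_0$. If a network with $N$ units in $D$ layers approximates $p_1^T$ within $\epsilon$ on the above family, then*
$$N\ge\frac{K^2}{40}\Big(T+\log\frac1\epsilon\Big),\qquad D\log\Big(1+\frac ND\Big)\ge\frac1{10}\Big(T+\log\frac1\epsilon\Big).$$

Combining Theorems 1 and 2 gives the following.

**Corollary 1.** *Take the parameters of this subsection, $\epsilon\le\epsilon_0$, and $\log K=O(T+\log(1/\epsilon))$. If $T=O(K)$, the least number of units needed to approximate WMMSE on the admissible inputs is*
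$$\Theta\big(K^2(T+\log(1/\epsilon))\big).$$
*For every $T$, the depth in Theorem 1(a) is optimal up to a factor $O(\log(KT))$ among networks of width polynomial in $KT$.*

## IV. Perspectives and Future Work

In the regime of Corollary 1, the network of [1] is larger than necessary by a factor of order at least $T$. Each additional iteration costs as much as a constant number of additional bits of accuracy. We leave three questions open.

1. For $T\gg K$ our size bounds differ by a factor $T/K$. Which one is closer to the truth?
2. Can the optimal size be attained with ReLUs alone, or with moderate weights?
3. Do similar bounds hold for beamforming, where the iteration involves subtraction?

## References

[1] H. Sun, X. Chen, Q. Shi, M. Hong, X. Fu, and N. D. Sidiropoulos, "Learning to optimize: Training deep neural networks for wireless resource management," arXiv:1705.09412.

[2] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, 2011.

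[3] Y. Shen, Y. Shi, J. Zhang, and K. B. Letaief, "Graph neural networks for scalable radio resource management: Architecture design and theoretical analysis," arXiv:2007.07632.

[4] A. Chowdhury et al., "Unfolding WMMSE using graph neural networks for efficient power allocation," arXiv:2009.10812.

[5] A. Chowdhury et al., "Stability analysis of unfolded WMMSE for power allocation," arXiv:2110.07471.

[6] S. Liang and R. Srikant, "Why deep neural networks for function approximation?," *ICLR*, 2017.

[7] I. Safran and O. Shamir, "Depth-width tradeoffs in approximating natural functions with neural networks," *ICML*, 2017.

[8] M. Telgarsky, "Neural networks and rational functions," *ICML*, 2017.

[9] A. Kratsios et al., "Algorithmic foundations of deep learning: Complexity-theoretic rates and a characterization of universal approximation," arXiv:2606.26705.

[10] K.-Y. Siu, J. Bruck, T. Kailath, and T. Hofmeister, "Depth efficient neural networks for division and related problems," *IEEE Trans. Inf. Theory*, 1993.

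[11] K. S. Trivedi and M. D. Ercegovac, "On-line algorithms for division and multiplication," *IEEE Trans. Comput.*, 1977.

[12] H. Li et al., "ARCHITECT: Arbitrary-precision hardware with digit elision for efficient iterative compute," arXiv:1910.00271.

[13] J.-M. Muller, *Elementary Functions: Algorithms and Implementation*, Birkhäuser.

[14] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, Cambridge University Press.

[15] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, 1998.

[16] T. Piotrowski and R. L. G. Cavalcante, "The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: Implications to wireless systems," arXiv:2110.11055.

[17] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

[18] F. Le Gall, "Faster algorithms for rectangular matrix multiplication," *FOCS*, 2012; arXiv:1204.1111.

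## Appendix: Proofs

We use two standard constructions from [6].

- *Gating.* If $\chi\in\{0,1\}$ and $0\le Y\le U$ for a constant $U$, then $\chi Y=\mathrm{ReLU}(Y-U(1-\chi))$.
- *Extraction.* If $Y<2^k$, successive comparisons and subtractions give the $k$ bits of $\lfloor\max\{0,Y\}\rfloor$ with $O(k)$ units and layers.

Together they multiply a bounded nonnegative real number by a $k$-bit integer exactly, with $O(k)$ units and layers.

### Proof of Lemma 1

Let $Q_k=\sum_jg_{jk}p_j$. For $p\in[0,P]^K$, the definition of $\Lambda$ gives, in turn,
$$\Lambda^{-2}\le I_k\le S_k\le\Lambda^5,\qquad \Lambda^{-8}\le A_k\le\Lambda^5,\qquad \Lambda^{-13}p_k\le c_k\le\Lambda^7p_k,$$
$$\Lambda^{-13}Q_k\le B_k\le\Lambda^{10}\|p\|_\infty\le\Lambda^{11}.$$
If all $Q_k$ are positive, the update is therefore defined, and
$$p_k^+\ge\min\{P,\ \Lambda^{-36}p_k/\|p\|_\infty^2\}.$$
This implies $p_k^+\ge\Lambda^{-38}p_k$. Applied to a largest coordinate, it also implies $\|p^+\|_\infty\ge\Lambda^{-37}$.

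On $\mathcal D_0$, the Cauchy–Schwarz inequality gives $Q_k^0\ge(H_{\min}V_{\min})^2/K\ge\Lambda^{-5}$. By induction all iterations are defined and $B_k^t\ge\Lambda^{-38t-18}$. On $\mathcal D$ we have $Q_k^t\ge\Lambda^{-2}\|p^t\|_\infty\ge\Lambda^{-39}$ for $t\ge1$. Hence $B_k^t\ge\Lambda^{-52}$ for all $t$.

Take $\delta=\epsilon\Lambda^{-CT^2}$ with $C$ a large absolute constant. The replacement only increases coordinates and respects their upper bounds, so it preserves both sets. The runs before and after the replacement thus lie in the box where all variables are in $[0,\Lambda^{11}]$ and $I_k,S_k,B_k\ge\Lambda^{-38T-18}$.

On this box each formula is $\Lambda^{O(T)}$-Lipschitz in the maximum norm. After $L$ levels the runs differ by at most $\Lambda^{O(T^2)}\delta\le\epsilon/2$. Finally, after the replacement all variables lie in $[\delta^2\Lambda^{-38T-18},\Lambda^{11}]$, which gives $R$. ∎

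### Proof of Lemma 2

Each $f_y$ is a sum of monomials with positive coefficients, possibly followed by a minimum with $P$. In each monomial the absolute values of the exponents sum to at most 7. Hence, for positive arguments,
$$|\ln f_y(x)-\ln f_y(x')|\le7\max_j|\ln x_j-\ln x'_j|.\tag{3}$$

Let $e_\ell$ be the largest value of $|\ln\hat y-\ln y|$ up to level $\ell$, with $e_0=0$. Then $e_\ell\le7e_{\ell-1}+\theta$, so $e_\ell\le8^\ell\theta\le\epsilon/(4\bar P)$. If $\ell<L$, the targets at the next level have logarithmic error at most $7e_\ell\le8^L\theta\le1/4$. If $\ell=L$, then
$$|\hat p_k^T-p_k^T|\le P\big(\exp(\epsilon/(4\bar P))-1\big)\le\epsilon/2.\qquad∎$$

### Proof of Lemma 3

The first two claims follow from $\sum_{j\ge i}(1-\rho)\Delta_j=\Delta_i$.

For the last claim, we show by induction that $e_i=\ln y^*-\ln y[i]$ satisfies $|e_i|\le\Delta_i$. This holds for $i=0$. If step $i$ takes the plus sign, then $E_i\ge y[i]$, so $-\Delta_i/2\le e_i\le\Delta_i$. Therefore
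$$-(3/2-\rho)\Delta_i\le e_{i+1}\le\rho\Delta_i .$$
Since $\rho\ge3/4$, we obtain $|e_{i+1}|\le\Delta_{i+1}$. The minus sign is symmetric. Thus $|e_m|\le\Delta_m\le\theta$. ∎

### Proof of Lemma 4

We first convert the estimates into digits. Put $\xi_0=0$ and define, coordinatewise,
$$d_i=\big\lfloor\max\{0,\ b^i(x^{(i)}-\xi_{i-1})-1\}\big\rfloor,\qquad \xi_i=\xi_{i-1}+b^{-i}d_i .$$
Then $x^{(i)}-2b^{-i}\le\xi_i\le\max\{\xi_{i-1},\,x^{(i)}-b^{-i}\}$. By induction,
$$0\le x-\xi_i\le3b^{-i},\qquad 0\le d_i\le b^i(x-\xi_{i-1})\le3b .$$
Each coordinate of $d_i$ is obtained by extracting $2+\log b$ bits. Since $\|W(x-\xi_i)\|_\infty\le3Kb^{-i}\le b^{1-i}$, it suffices to compute $W\xi_i$ within $b^{1-i}$.

**Part (i).** Write $W=\sum_{a\ge1}b^{-a}W_a$ in base $b$. The preparation extracts $W_1,\dots,W_q$, at the stated cost. Define
$$C_u=\sum_{l=1}^{u-1}W_{u-l}d_l,\qquad y^{(i)}=\sum_{u=2}^{i+1}b^{-u}C_u .$$
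Then
$$W\xi_i-y^{(i)}=\sum_{l=1}^ib^{-l}\Big(W-\sum_{a\le i+1-l}b^{-a}W_a\Big)d_l ,$$
which has norm at most $3Kqb^{-i}\le b^{1-i}$. It remains to compute $C_{i+1}$ in round $i$.

Split the rows into $\lceil K/r\rceil$ groups of $r$, padding with zero rows. Fix a group and number its rows $1,\dots,r$. With $\beta=b^3$, encode its $j$th column as
$$\omega_j=\sum_{a=1}^q\sum_{k=1}^r(W_a)_{kj}\,\beta^{-(ar+k)}\in[0,1).$$
This is an affine function of the prepared bits. The digits are interleaved so that the leading digits of all $r$ rows come first.

Keep an accumulator $Z$, initially zero. In round $i$, add $\beta^{-ir}\sum_j(d_i)_j\omega_j$ to it, using $O(K\log b)$ gating units. The total added in rounds $1,\dots,i$ is
$$\sum_{u\ge2}\sum_{k=1}^r(C_u^{(i)})_k\,\beta^{-(ur+k)},\qquad C_u^{(i)}=\sum_{\substack{1\le l\le i\\1\le u-l\le q}}W_{u-l}d_l .$$
The coefficients are nonnegative integers, each at most $3Kqb(b-1)<\beta$. The exponents $ur+k$ are distinct. Thus the sum is a base-$\beta$ expansion, and no carries occur.

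We have $C_u^{(i)}=C_u$ for $u\le i+1$. Suppose the blocks $u\le i$ were subtracted from $Z$ in earlier rounds. Then
$$\lfloor\beta^{(i+2)r}Z\rfloor=\sum_{k=1}^r(C_{i+1})_k\,\beta^{r-k}.$$
Extract these $3r\log b$ bits, read off $C_{i+1}$, and subtract its block from $Z$. Each group uses $O((K+r)\log b)$ units and $O(r\log b)$ layers. The groups run in parallel, which proves (i).

**Part (ii).** We use Le Gall's theorem [18, Theorem 1.1] in its rank form. Over any field, for $a<0.30298$ and $\eta'>0$, the product of a $U\times U$ matrix and a $U\times\lfloor U^a\rfloor$ matrix has a bilinear algorithm with $O_{a,\eta'}(U^{2+\eta'})$ multiplications.

We can therefore fix $U\ge2$, $U'\ge U^{0.3}$ and an algorithm over $\mathbb Q$ for these dimensions with at most $U^{2+\eta}$ multiplications. Rescale it so that the linear forms in the second matrix have integer coefficients. Its $\lceil\log_UK\rceil$-th tensor power gives an identity
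$$WX=\sum_\nu\varphi_\nu(W)\,\psi_\nu(X)\,\Gamma_\nu$$
for matrices $X$ with $K$ rows and at most $K^{0.3}$ columns. The sum has $O_\eta(K^{2+\eta})$ terms. The $\Gamma_\nu$ are constant matrices and $\varphi_\nu,\psi_\nu$ are linear forms. Since $b\ge K$, each $\psi_\nu$ has integer coefficients of total absolute value $b^{O_\eta(1)}$.

Let the columns of $X$ be the current digit vectors. Each term then multiplies a bounded real number by an integer with $O_\eta(\log b)$ bits. Adding constants makes both factors nonnegative, and the correction is affine. So each term costs $O_\eta(\log b)$ units and layers. We obtain every $Wd_i$ exactly and return $W\xi_i$.

Extraction always produces digits in $[0,4b)$. Hence the result for one vector is correct even if the hypothesis fails for another. ∎

### Proof of Theorem 1

The first layer replaces each input $z$ by $\delta+\mathrm{ReLU}(z-\delta)$. Every variable receives a tracker, and the output is $\hat p^T$. By Lemmas 1 and 2, it suffices to establish (2) at all levels.

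Time is divided into *ticks*. A tracker of level $\ell$ performs step $i$ during tick $\tau_\ell+i$.

**Part (a).** Set $\tau_\ell=12(\ell-1)$. At level 1 the estimate is the modified input itself. At higher levels, $E_i$ is $f_y$ evaluated at the values that the argument trackers hold at the start of the tick.

These trackers started at least 12 ticks earlier. By Lemma 3 and (3),
$$|\ln E_i-\ln y^*|\le7\Delta_{i+12}=\tfrac7{16}\Delta_i\le\Delta_i/2 .\tag{4}$$
If (2) holds below level $\ell$, Lemmas 1 and 2 give $|\ln y^*|\le R$ at level $\ell$. Lemma 3 then gives (2) at level $\ell$. This proves correctness by induction.

To implement the estimates, we store the exact current value of every tracker and of every monomial in the formulas. All trackers start at 1, so these values are initially constants. By Lemma 3 they remain bounded.

When a tracker takes a step with decision bit $\chi$, each stored value $Y$ that involves it is multiplied by one of two known constants, $a_0$ or $a_1$. The new value is
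$$a_0Y+(a_1-a_0)\chi Y,$$
which gating computes exactly with $O(1)$ units. A monomial involves at most four variables, so it is updated at most four times per tick and at most $4m$ times in all.

Each estimate is a sum of stored values, or the minimum of a stored value and $P$. Each decision takes one binary unit. Thus a tick takes $O(1)$ layers, and each stored value costs $O(m)$ units overall. There are $O(T+m)=O(n_0)$ ticks and $O(TK^2)$ stored values, which proves (a). Carrying all these nonnegative values through every layer does not change the bounds, so no connection needs to skip a layer.

**Construction for (b) and (c).** Let $b$ be the least power of two with
$$b\ge\max\{\Lambda^{53},\ R,\ 3K(m+6)\}.$$
Put $\kappa=3\log b$, so that $\rho^\kappa=1/b$, and put $q=\lfloor m/\kappa\rfloor+6$. Then $b\ge3Kq$. Use the starting times
$$\tau_1=0,\qquad\tau_2=7\kappa,\qquad\tau_\ell=m+7(\ell-1)\kappa\quad(\ell\ge3).$$
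All trackers except those for $I^t$ and $B^t$ work as before, and (4) still holds for them. We no longer store the monomials of $I^t$ and $B^t$. Only $O(K^2+TK)$ stored values remain.

The matrix $\hat G=(\hat g_{kj})$ is final at tick $m+7\kappa$. We apply Lemma 4 with two matrices, prepared at that tick if needed:

- For $I^t$, let $W$ be $\hat G/b$ with its diagonal set to zero, and let $x=\hat p^t/b$. The targets are $\sigma_k^2+b^2(Wx)_k$.
- For $B^t$, let $W=\hat G^{\mathsf T}/b$ and $x=\hat c^t/b$. The targets are $b^2(Wx)_k$.

If the level in question is $\ell$, perform round $i$ at the start of tick $\tau_\ell+(i-6)\kappa$. This is later than tick $m+7\kappa$. The vector $x^{(i)}$ consists of the current values of the trackers for $p^t$ or $c^t$, divided by $b$.

**Correctness.** Assume (2) below level $\ell$. By Lemmas 1 and 2, the entries of $W$ and $x$ lie in $[0,1/2]$. Each target satisfies $|\ln y^*|\le R$ and $y^*\ge e^{-1/4}\Lambda^{-52}\ge1/b$.

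By round $i$, at least $(i+1)\kappa$ ticks have passed since the trackers supplying $x^{(i)}$ started. Their logarithmic distance from their final values is at most $Rb^{-i-1}\le b^{-i}$. Since the entries of $x$ are at most $1/2$, it follows that $\|x^{(i)}-x\|_\infty\le b^{-i}$. Lemma 4 therefore gives estimates of the targets with absolute error at most $2b^{3-i}$, hence relative error at most $2b^{4-i}$.

In step $j$, the trackers of level $\ell$ use round $i=\lfloor j/\kappa\rfloor+6\le q$, which has already been performed. The logarithmic error of the estimate is at most
$$4b^{4-i}\le\tfrac12b^{5-i}\le\tfrac12\rho^j\le\Delta_j/2 .$$
Lemma 3 gives (2) at level $\ell$ and completes the induction.

**Counting.** We have
$$\log b=O\big(\log(\Lambda T)+\log\log(1/\epsilon)\big),\qquad q\log b=O(m+\log b)=O(n_1).$$
Since $T\log\log(1/\epsilon)\le T\log T+\log(1/\epsilon)$, the number of ticks is
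$$J=O(m+T\log b)=O(n_2+T\log T).$$
Rounds occur only at ticks congruent to $m$ modulo $\kappa$, and there are $O(J/\log b)$ such ticks. Rounds at the same tick run in parallel.

For (b), use Lemma 4(i) with $r=\min\{K,T\}$. The trackers, the two preparations and the $2Tq$ rounds use
$$O\big((K^2+TK)m+K^2q\log b+TK^2r^{-1}q\log b\big)=O(K(K+T)n_1)$$
units. The depth is $O(rJ)$. Moreover,
$$r\log T=r\log r+r\log(T/r)\le T\log\Lambda+T,$$
so $rJ=O(Tn_2)$.

For (c), use Lemma 4(ii). At any tick, each of the two matrices serves at most $T\le K^{0.3}$ vectors. The network has $O_\eta(J)$ layers and $O_\eta(K^{2+\eta}J)$ units. Since $T\le\Lambda$, we have $J=O(n_2)$. ∎

### Proof of Lemma 5

With unit weights, $c_j=1/I_j-1/S_j\le1$, and hence
$$B_k-A_k=\sum_{j\ne k}g_{jk}c_j-\frac{g_{kk}}{S_k}.\tag{5}$$
Consider a power vector $(p,1,\dots,1)$ with $0<p\le1$. For $k\ge2$, the sum in (5) is at most $4\gamma$. For $\gamma\le1/16$ we also have $I_k\le3$ and $g_{kk}\ge1$, so $g_{kk}/S_k\ge1/4$. Thus $B_k\le A_k$, and user $k$ stays at full power.

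Let $F(p)=B_1-A_1$, let $z_j$ be the part of $z$ in row $j$, and let $\phi(I)=1/I-1/(I+1)$. By (5),
$$F(p)=\frac1{I_2}-\frac1{I_2+s^2}-\frac1{3I_1+p}+\frac\gamma K\sum_{j\ge3}\phi(I_j),$$
where
$$I_1=1+\frac{(K-1)\gamma}K,\qquad I_2=1+p+\frac{(K-2)\gamma}K,\qquad I_j=1+\frac{(1+p)\gamma}K+\|z_j\|_2^2 .$$
We have $\|z_j\|_2^2\le4\gamma$. Uniformly in $K,p,z,s$, the function $F$ and its $p$-derivative therefore differ by $O(\gamma)$ from
$$F_0(p)=\frac1{1+p}-\frac1{1+p+s^2}-\frac1{3+p}$$
and its derivative. Now
$$-F_0'(p)\ge\frac{1-4/9-1/4}{(1+p)^2}\ge\frac{11}{144}>\frac1{16}.$$
Also, $F_0(1)$ equals $-1/12$ at $s=1$ and $1/12$ at $s=2$. Write $f(z,s)=F(1)$. For small $\gamma$ we conclude that
$$F(p)\ge f(z,s)+\frac{1-p}{16},\qquad f(z,1)<0<f(z,2).\tag{6}$$
Choose $s(z)$ with $f(z,s(z))=0$. At such a point $B_1=A_1$ at full power, so $p_1^t=1$ for all $t$.

Next we examine the curvature of $f$. It is a sum of a function of $s$ and functions of the separate vectors $z_j$. Its second derivative in $s$ is
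$$\frac{2(I_2-3s^2)}{(I_2+s^2)^3}\le0 .$$
Since $\phi'(1)=-3/4$, its Hessian in $z_j$ is
$$\frac\gamma K\Big(2\phi'(I_j)\,\mathrm{Id}+4\phi''(I_j)z_jz_j^{\mathsf T}\Big)=\frac\gamma K\Big(-\frac32\,\mathrm{Id}+O(\gamma)\Big)\preceq-\frac\gamma K\,\mathrm{Id}$$
for small $\gamma$, where the error is in operator norm. At the midpoint of two zeros of $f$, it follows that
$$f\ge\frac{\gamma}{8K}\|z-z'\|_2^2 .\tag{7}$$

Run WMMSE at this midpoint. By (6), $F\ge0$, so the power constraint does not alter the update of user 1. Since $A_1\le1/3$,
$$\frac1{p^+}=\frac{(1+F(p)/A_1)^2}{p}\ge\frac{1+6F(p)}p .$$
By (6), the numbers $x_t=1/p_1^t-1$ satisfy $x_0=0$ and $x_{t+1}\ge\frac{11}8x_t+6f$. Hence
$$x_T\ge6f(11/8)^{T-1}\ge4f(11/8)^T,$$
and (7) finishes the proof. ∎

### Proof of Theorem 2

Put $\mu=\gamma^2/(128\pi e)$, $\epsilon_0=\mu^2$ and $\zeta=\epsilon(8/11)^T$. Since $\log(11/8)>0.45$, for $\epsilon\le\epsilon_0$ we have
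$$\log(\mu/\zeta)\ge0.45\,\big(T+\log(1/\epsilon)\big).\tag{8}$$

The *pattern* of an input records which units have a nonnegative argument. By induction over the layers, the inputs with a given pattern form a convex set on which the network is affine. The channel is affine in $(z,s)$, so the same holds in these coordinates.

Suppose $(z,s(z))$ and $(z',s(z'))$ have the same pattern. The network's output is at least $1-\epsilon$ at both points, and hence at their midpoint. There $p_1^T\ge1-2\epsilon$, so $1/p_1^T-1\le4\epsilon$. Lemma 5 gives
$$\|z-z'\|_2\le r_0:=\sqrt{8K\zeta/\gamma}.\tag{9}$$

**Size.** There are at most $2^N$ patterns. By (9), the cube $\mathcal Z$ is covered by at most $2^N$ balls of radius $r_0$. The cube has volume $(\gamma/K)^{M/2}$, and each ball has volume at most $(2\pi e\,r_0^2/M)^{M/2}$. Since $M\ge K^2/8$,
$$2^N\ge\Big(\frac{\gamma^2M}{16\pi eK^2\zeta}\Big)^{M/2}\ge(\mu/\zeta)^{K^2/16}.$$
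Together with (8), this proves the first bound.

**Depth.** Restrict $z$ to the main diagonal of $\mathcal Z$, which has length $\sqrt{M\gamma/K}$. By (9), the corresponding points $(z,s(z))$ have at least
$$\sqrt{M\gamma/K}\,/\,r_0\ge\sqrt{\mu/\zeta}$$
distinct patterns. All these points lie in one two-dimensional plane.

On a plane, $k$ affine functions have at most $1+k+\binom k2\le(k+1)^2$ patterns. Indeed, adding a small positive constant to each function makes every realized pattern occur on an open cell of a line arrangement.

Let layer $l$ contain $N_l$ units. Applying this count layer by layer, and then the AM–GM inequality, gives
$$\sqrt{\mu/\zeta}\le\prod_{l=1}^D(1+N_l)^2\le(1+N/D)^{2D}.$$
Taking logarithms and using (8) proves the second bound. ∎
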